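# THE PRICE OF PRINCIPAL COUNTERFACTUAL FAIRNESS: HOW FAIR CAN AN ACCURATE RULE BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal counterfactual fairness requires that a protected attribute not change the decision for anyone whose outcome it leaves unchanged. Existing methods can refute this criterion, or adjust a rule until it is no longer refuted, but they do not guarantee it. We determine the cost of enforcing it and construct asymptotically optimal rules. The setting is a nonparametric rank-preserving causal model in which decisions rest on $n$ weakly informative records of an unobserved outcome. The fairness–accuracy frontier turns out to be a *staircase*. When the tolerated violation lies between the orders $n^{-j/2}$ and $n^{-(j-1)/2}$, the best utility converges to the value of an explicit Gaussian testing problem. That problem discards every direction obtained from the attribute–outcome interactions by $j-1$ rounds of Lie brackets. The upper bound covers all rules, and polynomials of degree $j$ in sample means suffice to attain it. For a binary attribute and a binary outcome there is a single step, and exact fairness costs no more than vanishing violation. With at least three groups or three outcomes, the staircase generically descends to the value of a lottery. The results also give the price of ordinary counterfactual fairness in anti-causal prediction.

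## 1 INTRODUCTION

Decisions in admissions, hiring and medicine rest on imperfect records of a quality that the decision-maker cannot observe. Equalized odds (Hardt et al., 2016) asks that groups of equal quality be accepted at equal rates. Counterfactual fairness (Kusner et al., 2017) protects each individual, but it can forbid deciding on the quality itself when the attribute affects it. *Principal counterfactual fairness* (PCF), proposed by Anonymous (n.d.), combines the two ideas. It protects exactly those individuals whose outcome the attribute does not change.

How to enforce PCF has remained unclear. Anonymous (n.d.) give a necessary condition, in the form of a linear program, and a post-processing step that makes the program feasible. They note that the condition is not sufficient. Indeed, every rule with equalized odds passes it.[^1] Two questions are therefore open: *which rules actually make violations rare, and how much accuracy must they give up?*

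Consider selecting runners from their trial results, when a disability alters the results differently for strong and weak runners. To compute a runner's results without the disability, we would need to know the runner's ability, which is what we are trying to predict. A fair rule must therefore give the same answer under each candidate correction. These corrections can be composed, and their compositions impose further constraints.

Table 1 summarizes the closest work, which falls into two branches. The first finds optimal fair predictors, either when counterfactual features can be computed from the observed ones or when fairness is only required in distribution. The difficulty above does not arise there. The second proves that exact fairness can force trivial predictors, but gives no optimal trade-off for a prescribed violation. Fawkes and Evans (2023) ask what happens beyond discrete models.

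Table 1: Results on enforcing counterfactual notions of fairness.

| Work | Setting | Result |
| --- | --- | --- |
| Anonymous (n.d.) | PCF, binary variables | Necessary conditions, and post-processing to meet them |
| Zhou et al. (2024) | Noise recoverable from attribute and features | Optimal counterfactually fair predictor |
| Generali Lince et al. (2026) | Noise resampled between worlds | Reduction to conditional parity, and post-processing |
| Veitch et al. (2021) | Anti-causal prediction | Invariance implies a conditional independence |
| Nilforoshan et al. (2022); Fawkes and Evans (2023) | Discrete features | Exact fairness can force trivial predictors |
| This paper | Many weak records, any number of groups and outcomes | Limiting frontier between the orders $n^{-j/2}$, and optimal rules |

In this paper we answer both questions when many records each carry a little information. We assume rank-preserving mechanisms for the records. We do not need to know who is protected, and the joint law of the potential outcomes remains unidentified. Our contributions are:

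- We show that the limiting frontier is a staircase that can drop only at violation rates of order $1,n^{-1/2},n^{-1},\dots$, and we give the height of every step (Theorem 1).
- We construct rules that attain each step and run in time $O(n)$ (Theorem 2).
- We show that for a binary attribute and outcome, exact fairness is asymptotically free once the violation is required to vanish (Theorem 3).
- We show that in all other cases the staircase generically descends to a lottery, with an explicit criterion for scalar analytic models (Theorem 4).

The tools have classical sources. We use local asymptotic normality (van der Vaart, 1998), commutator paths as in Chow (1939) and the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), and approximate first integrals as in Krener (1984). The first step of the staircase is close to Neyman's (1959) projection of a score and to the link between invariance and efficiency in Hallin and Werker (2003). Higher-order orthogonality (Mackey et al., 2018) stabilizes the *mean* of a statistic. Individual fairness must stabilize its *realized value*, and this is what produces the later steps.

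[^1]: Draw bits $B_y$ with means $\mathbb P(D=1\mid Y=y)$, independently of the potential outcomes, and set $D(a)=B_{Y(a)}$. This model satisfies PCF and has the same law of $(A,Y,D)$.

## 2 PRELIMINARIES

Let $A\in\{0,\dots,K-1\}$ be the protected attribute and $Y(a)\in\{0,\dots,M-1\}$ the potential outcomes, where $K,M\ge2$. Each individual has $n$ records $X=(X_1,\dots,X_n)$ in the cube $Q=[0,1]^p$. Superscripts denote coordinates in $Q$. Maps of $Q$ act on $Q^n$ record by record, and juxtaposition denotes composition.

A *rule* is a family of measurable functions $h_a:Q^n\to[0,1]$. It decides $D(a)=\mathbb I\{\zeta\le h_a(X(a))\}$, where $\zeta$ is an independent uniform lottery number. Other ways of randomizing with the same acceptance probabilities can only increase disagreement between worlds. A rule sees $A$ and $X$, but not $Y$.

**Definition 1** (Counterfactual fairness (Kusner et al., 2017)). *A rule is counterfactually fair if $\mathbb P(D(a)=D(a'))=1$ for all $a,a'$.*

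**Definition 2** (Principal counterfactual fairness (Anonymous, n.d.)). *A rule satisfies PCF if $\mathbb P(D(a)=D(a')\mid Y(a)=Y(a'))=1$ for all $a,a'$.*

If $\mathbb P(Y(a)=Y(a')\mid X(a),X(a'))>0$ almost surely, the two definitions coincide. This is typical when the outcome is a noisy effect of the features. We therefore study records that are effects of the outcome, as trial results are effects of ability.

Call a smooth bijection of $Q$ *triangular* if its $l$-th component depends only on $z^1,\dots,z^l$ and has positive derivative in $z^l$.

**Assumption 1** (Rank-preserving records). *There are triangular maps $g_{ay}$ such that $X_i(a)=g_{a,Y(a)}(U_i)$, where the $U_i$ are independent and uniform on $Q$. The variables $U$, $A$ and $(Y(a))_a$ are mutually independent. The law of $(A,(Y(a))_a)$ is fixed, with $\mathbb P(A=a)>0$ and $\mathbb P(Y(a)=Y(a')=y)>0$ for all $a,a',y$.*

Here $g_{ay}^{-1}$ consists of the successive conditional distribution functions of a record given $A=a$ and $Y=y$. It is therefore identified from labeled data (see Nasr-Esfahany et al., 2023; Chen and Du, 2025). We treat it as known.

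**Definition 3** (Violation and frontier). *The violation of a rule is*

$$\Delta(h)=\max_{a,a',y}\mathbb P\big(D(a)\ne D(a')\mid Y(a)=Y(a')=y\big)=\max_{a,a',y}\mathbb E\,\big|h_a(g_{ay}U)-h_{a'}(g_{a'y}U)\big|.$$

*For fixed real weights $c_{ay}$, its utility is $\sum_{a,y}c_{ay}\mathbb P(D=1\mid A=a,Y=y)$. The frontier $V_n(\varepsilon)$ is the supremum of the utility over rules with $\Delta(h)\le\varepsilon$.*

PCF means $\Delta=0$. Conditioning only on $Y(a)=Y(a')$ changes $\Delta$ by a bounded factor, which affects none of our limits. Every expected payoff in $(A,Y,D)$, including accuracy, is a utility up to an additive constant. Put $c_y=\sum_ac_{ay}$. The best lottery, meaning a rule that ignores $A$ and $X$, has utility $\gamma_{\rm lot}=\max(0,\sum_yc_y)$.

## 3 THE FAIRNESS–ACCURACY FRONTIER

We first separate the main effects from the interactions. Put $R_{ay}=g_{a0}^{-1}g_{ay}$ and $S_{ay}=R_{ay}R_{0y}^{-1}$. Then every model factors as

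$$g_{ay}=g_{a0}\,S_{ay}\,R_{0y}.$$

The map $g_{a0}$ is the effect of the attribute, and $R_{0y}$ is the effect of the outcome. The $(K-1)(M-1)$ maps $S_{ay}$ with $a,y\ge1$ are the *interactions*. The other $S_{ay}$ equal the identity.

Let $\mathcal T$ be the space of smooth vector fields $v$ on $Q$ whose component $v^l$ depends only on $z^1,\dots,z^l$ and vanishes at $z^l\in\{0,1\}$. Their flows $\exp(tv)$ are triangular. The space $\mathcal T$ carries a Lie bracket and an inner product,

$$[u,v]=(u\cdot\nabla)v-(v\cdot\nabla)u,\qquad \langle u,v\rangle=\int_Q\operatorname{div}u\,\operatorname{div}v.$$

The inner product is the Fisher information, because $-\operatorname{div}v$ is the score of $\exp(tv)U_i$ at $t=0$. It is positive definite because the functions $\partial_lv^l$ are mutually orthogonal and determine $v$.

We use the standard local scaling, under which $n$ records together carry a fixed amount of information.

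**Assumption 2** (Weak records). *With $\sigma=n^{-1/2}$, we have $R_{0y}=\exp(\sigma w_y)$ and $S_{ay}=\exp(\sigma v_{ay})$ for fixed fields $w_y,v_{ay}\in\mathcal T$, where $w_0=v_{a0}=v_{0y}=0$.*

The attribute effects $g_{a0}$ may be arbitrarily large. Proposition 1 shows that the use of flows is immaterial for generic fields. Assumptions 1 and 2 are in force unless stated otherwise.

**Definition 4** (Discarded directions). *Let $\Lambda$ and $L_1$ be the integer span and the real span of the $v_{ay}$, and let $B_1=\{0\}$. Define*

$$B_{j+1}=\operatorname{span}\{[u,v]:u,v\in L_j\},\qquad L_{j+1}=L_1+B_{j+1},\qquad H_j=\Lambda+B_j.$$

All three sequences increase, and $H_j$ is an additive group that spans $L_j$. The spaces $L_j$ are the analogue of the derived flag in differential geometry. Each round can double the length of the brackets involved.

**Definition 5** (Gaussian value). *Let $\xi$ be a standard Gaussian vector in $\mathcal E=L_j+\operatorname{span}\{w_y\}$. Call $\psi:\mathcal E\to[0,1]$ $H_j$-periodic if $\psi(\cdot+v)=\psi$ almost everywhere for every $v\in H_j$. Set*

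$$\gamma_j=\sup\Big\{\sum_yc_y\,\mathbb E\,\psi(\xi+w_y):\ \psi\text{ is measurable and }H_j\text{-periodic}\Big\}.$$

For example, suppose the utility is the true positive rate minus the false positive rate, so that $c_1=1$, $c_0=-1$ and all other $c_y$ vanish. Then

$$2\Phi\big(\tfrac12\operatorname{dist}(w_1,L_j)\big)-1\ \le\ \gamma_j\ \le\ 2\Phi\big(\tfrac12\operatorname{dist}(w_1,H_j)\big)-1,\tag{1}$$

where $\Phi$ is the standard normal distribution function. The lower bound uses a half-space whose normal is orthogonal to $L_j$. The upper bound is the total variation distance between $\xi$ and $\xi+w_1-v$, minimized over $v\in H_j$.

The following is our main result.

**Theorem 1** (The staircase). *Let $j\ge1$.*

*(a) If $n^{(j-1)/2}\varepsilon_n\to0$, then $\limsup_nV_n(\varepsilon_n)\le\gamma_j$.*

*(b) If $n^{j/2}\varepsilon_n\to\infty$, then $\liminf_nV_n(\varepsilon_n)\ge\gamma_j$.*

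*In particular, $V_n(\varepsilon_n)\to\gamma_j$ whenever $n^{-j/2}\ll\varepsilon_n\ll n^{-(j-1)/2}$.*

Part (a) rests on the next lemma. For maps and functions on $Q$, the notation $O(\sigma^s)$ means a bound in every $C^q$ norm, with a constant that may depend on $q$.

**Lemma 1** (Chains of counterfactuals). *For each $v\in H_j$ and each $n$, there are maps $s_1,\dots,s_N\in\{S_{ay}^{\pm1}\}$, with $N=O(\sigma^{1-j})$, whose partial products $b_i=s_i\cdots s_1$ satisfy*

$$b_i=\mathrm{id}+O(\sigma)\ \text{ uniformly in }i,\qquad b_N=\mathrm{id}+\sigma v+O(\sigma^2).$$

The chain moves typical records in direction $v$, and they stay typical along the way. Each link changes the decision with probability of order at most $\Delta$. If $N\Delta\to0$, the rule cannot respond to direction $v$, even when that direction carries the information about the outcome.

**Corollary 1** (Relation to counterfactual fairness). *If $Y(a)$ does not depend on $a$, Theorem 1 holds with $\Delta$ replaced by $\max_{a,a'}\mathbb P(D(a)\ne D(a'))$.*

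Indeed, this quantity lies between $\min_y\mathbb P(Y=y)\,\Delta$ and $\Delta$. The corollary concerns counterfactual invariance in anti-causal prediction, as studied by Veitch et al. (2021). The results below transfer in the same way.

## 4 IMPLEMENTING THE OPTIMAL RULES

### 4.1 CORRECTED SCORES

Part (b) says that the chains of Lemma 1 are the only obstruction. To prove it, we correct score statistics one degree at a time.

For a smooth function $f$ on $Q$, write $\mu_f(z)=n^{-1}\sum_if(z_i)-\int f$. We work with formal polynomials in the symbols $\mu_f$, which are linear in $f$ and zero for constant $f$. Let $\mathfrak m^s$ be the set of polynomials all of whose terms have degree at least $s$. For $v\in\mathcal T$, let $\delta_v$ be the derivation determined by

$$\delta_v\mu_f=\int v\cdot\nabla f+\mu_{v\cdot\nabla f}.$$

Checking on the symbols $\mu_f$ shows that

$$\tfrac{d}{dt}F(\exp(tv)z)=(\delta_vF)(\exp(tv)z),\qquad \delta_u\delta_v-\delta_v\delta_u=\delta_{[u,v]}.\tag{2}$$

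**Lemma 2** (Corrected score). *Let $e\in\mathcal T$ be orthogonal to $B_j$. There is a polynomial $F^e\in\mu_{-\operatorname{div}e}+\mathfrak m^2$ of degree at most $j$, not depending on $n$, such that*

$$\delta_vF^e-\langle v,e\rangle\in\mathfrak m^j\qquad\text{for all }v\in L_1.$$

The proof is an explicit recursion that runs backward through $L_j,L_{j-1},\dots,L_1$. Each round gains one order and gives up one layer of brackets.

### 4.2 POST-PROCESSING APPROACH

Fix a Lipschitz $H_j$-periodic function $\psi$. Given an individual's attribute $a$ and records $x$, proceed as follows.

1. Standardize the records by setting $z=g_{a0}^{-1}x$.
2. Compute $T(z)=\sqrt n\sum_eF^e(z)\,e$, where $e$ runs over an orthonormal basis of $\mathcal E\cap B_j^\perp$.
3. Accept with probability $\psi(T(z))$.

This takes a fixed number of sample means.

**Theorem 2.** *This rule has violation $O(n^{-j/2})$, and its utility converges to $\sum_yc_y\,\mathbb E\,\psi(\xi+w_y)$.*

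Convolving a periodic $\psi$ with a narrow Gaussian makes it Lipschitz, keeps it periodic, and changes its value arbitrarily little. Hence Theorem 2 implies Theorem 1(b).

The statistic $T$ is $O(\sqrt n)$-Lipschitz in the maximum norm on $Q^n$. An error of at most $\eta$ in each standardized record therefore adds $O(\sqrt n\,\eta)$ to the violation.

### 4.3 EXACT FAIRNESS IN THE BINARY CASE

When $K=M=2$ there is one interaction field, so all brackets vanish and $\gamma_1=\gamma_2=\cdots$. The violation can then be removed entirely.

**Theorem 3.** *If $K=M=2$, then $V_n(0)\to\gamma_1$. The rules attaining this limit give $D(0)=D(1)$ for every individual with $Y(0)=Y(1)$, at every $n$.*

### 4.4 THEORETICAL ANALYSIS

We next ask where the staircase ends. Write $L_\infty=\bigcup_jL_j$ and $B_\infty=\bigcup_jB_j$.

**Theorem 4.** *If $B_\infty$ is dense in $(\mathcal T,\langle\cdot,\cdot\rangle)$, then $\gamma_j\to\gamma_{\rm lot}$ for all outcome fields $w_y$ and all utilities. Moreover:*

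*(a) If $(K,M)\ne(2,2)$, then for every $p$ this density holds for a residual set of interaction fields in the $C^\infty$ topology.*

*(b) Suppose $p=1$ and the interaction fields are real-analytic on $[0,1]$. Then density holds if and only if they have no common zero in $(0,1)$ and $\dim L_\infty\ge3$.*

Under density, a rule whose violation decays faster than every power of $n$ is asymptotically no better than a lottery, however large the $w_y$ are. If also $w_1\notin L_\infty$, the values in (1) are positive and tend to zero, so the staircase has infinitely many strict drops.

Finally, we remove the restriction to flows. Call the interaction fields *$j$-regular* if they are linearly independent modulo $B_j$ and each of $B_1,\dots,B_j$ has the largest dimension attainable by any choice of fields.

**Proposition 1.** *Replace Assumption 2 by the condition that $R_{0y}$ and $S_{ay}$ are smooth in $(\sigma,z)$, equal the identity at $\sigma=0$, and have $\sigma$-derivatives $w_y$ and $v_{ay}$ there. Then Theorem 1(a) still holds. Theorem 1(b) holds for $j$-regular fields, which form an open dense set.*

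## 5 NUMERICAL INVESTIGATION

We evaluate the frontier in a solvable example. Take scalar records, three groups and a binary outcome, with

$$v_{11}=\lambda x(1-x),\qquad v_{21}=\lambda x^2(1-x),\qquad\lambda>0.$$

For $\theta=x(1-x)$, we have $[\theta x^i,\theta x^l]=(l-i)\theta^2x^{i+l-1}$. By induction, $L_j$ is $\theta$ times the polynomials of degree at most $2^{j-1}$. Its scores are the mean-zero polynomials of degree at most $2^{j-1}+1$.

Expand the outcome score as $-w_1'=\sum_{l\ge1}\beta_lP_l$ in the orthonormal Legendre polynomials on $[0,1]$. As $\lambda\to0$, the two sides of (1) meet. The best balanced accuracy on step $j$ therefore tends to

$$\Phi\Big(\tfrac12\Big(\sum_{l>2^{j-1}+1}\beta_l^2\Big)^{1/2}\Big).$$

Each reduction of the violation by a factor $\sqrt n$ roughly doubles the number of moments that must be discarded. Table 2 takes $\beta_1=\dots=\beta_5=2$ and all other coefficients zero.

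Table 2: Best balanced accuracy as $n\to\infty$ and then $\lambda\to0$. Entries are computed from the limit formulas.

| Tolerated violation | Groups 0 and 1 | All three groups |
| --- | --- | --- |
| Unconstrained | 98.7% | 98.7% |
| $n^{-1/2}\ll\varepsilon_n\ll1$ | 97.7% | 95.8% |
| $n^{-1}\ll\varepsilon_n\ll n^{-1/2}$ | 97.7% | 92.1% |
| $\varepsilon_n\ll n^{-1}$, including $0$ | 97.7% | 50.0% |

An audit of the law of $(A,Y,D)$ sees none of this. Thresholding the outcome score gives equal false positive rates, and true positive rates that differ by $O(\lambda)$. Mixing with a coin equalizes them at cost $O(\lambda)$. The resulting rule passes the audit with limiting accuracy 98.7%.

## 6 CONCLUSION

We have determined the cost of enforcing principal counterfactual fairness from many weak records, and given rules that pay no more than that cost. Each factor of $\sqrt n$ in the violation costs one round of Lie brackets. The binary setting in which the criterion was proposed is exceptional because it has no brackets.

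The results have limits. They are asymptotic for fixed $j$, and the constants may grow quickly with $j$. They assume known rank-preserving mechanisms and conditionally independent records. We have not determined the frontier at the transition orders $\varepsilon_n\asymp n^{-j/2}$, or the training sample size needed to reach a given step.

## REFERENCES

Anonymous. Rethinking counterfactual fairness: On which individuals to enforce, and how? Manuscript, n.d.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.

W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 1939.

C. Dawson and M. Nielsen. The Solovay–Kitaev algorithm. *Quantum Information and Computation*, 2006.

J. Fawkes and R. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.

M. Generali Lince, S. Gaucher, J.-J. Vie, and P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251, 2026.

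M. Hallin and B. Werker. Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli*, 2003.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

A. Krener. Approximate linearization by state feedback and coordinate change. *Systems & Control Letters*, 1984.

M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics*, 1959.

H. Nilforoshan, J. Gaebler, R. Shroff, and S. Goel. Causal conceptions of fairness and their consequences. *ICML*, 2022.

Yu. Razmyslov. *Identities of Algebras and Their Representations*. AMS, 1994.

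H. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*, 1991.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations. *NeurIPS*, 2021.

Z. Zhou et al. Counterfactual fairness by combining factual and counterfactual predictions. arXiv:2409.01977, 2024.

## A PROOFS

Throughout, $b$ denotes a triangular map that may depend on $n$. Define $\xi_n(z)\in\mathcal E$ by

$$\langle\xi_n(z),u\rangle=-\sigma\sum_i\operatorname{div}u(z_i),\qquad u\in\mathcal E.$$

Suppose $b=\mathrm{id}+\sigma u+O(\sigma^2)$ with $u\in\mathcal E$. Then $bU_i$ has density $1-\sigma\operatorname{div}u+O(\sigma^2)$, and the remainder integrates to zero. Expanding the logarithm shows that the log likelihood ratio of $bU$ against $U$, evaluated at $U$, is

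$$\langle u,\xi_n(U)\rangle-\tfrac12\|u\|^2+o_{\mathbb P}(1),\qquad\text{with }\ \xi_n(U)\rightsquigarrow\xi.\tag{3}$$

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $\xi_n(bU)\rightsquigarrow\xi+u$.

**Proof of Lemma 1.** Call $v$ *$j$-reachable* if chains as in the lemma exist. Concatenating and reversing chains shows that the $j$-reachable fields form an additive group. This group contains $\Lambda$, which settles $j=1$. Since $H_j$ spans $L_j$, it remains to show that $t[u,v]$ is $(j+1)$-reachable whenever $u,v$ are $j$-reachable and $t>0$.

Let $b=\mathrm{id}+\sigma\tilde u$ and $b'=\mathrm{id}+\sigma\tilde v$ be the products of the two chains, so that $\tilde u=u+O(\sigma)$ and $\tilde v=v+O(\sigma)$. Taylor expansion gives

$$b'b=\mathrm{id}+\sigma(\tilde u+\tilde v)+\sigma^2(u\cdot\nabla)v+O(\sigma^3).$$

Subtract the corresponding formula for $bb'$ and compose on the right with $(bb')^{-1}$. This yields

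$$\kappa:=b'b(bb')^{-1}=\mathrm{id}+\sigma^2r,\qquad r=[u,v]+O(\sigma).$$

As long as $\|\kappa^i-\mathrm{id}\|_{C^q}\le1$, the chain rule gives $\|\kappa^{i+1}-\kappa^i\|_{C^q}=\sigma^2\|r\circ\kappa^i\|_{C^q}\le C_q\sigma^2$. By induction, $\kappa^i=\mathrm{id}+O(\sigma)$ uniformly for $i\le I:=\lfloor t/\sigma\rfloor$. Consequently,

$$\kappa^I=\mathrm{id}+\sigma^2\sum_{i<I}r\circ\kappa^i=\mathrm{id}+\sigma t[u,v]+O(\sigma^2).$$

The chain for $\kappa^I$ has length $O(\sigma^{-j})$. Each of its partial products is a partial product of the chain for $\kappa$ composed with some $\kappa^i$, so it is $\mathrm{id}+O(\sigma)$. $\square$

The next lemma transfers violation bounds along a chain without losing any power of $n$.

**Lemma 3.** *For every $\eta>0$ there are sets $\Gamma_n\subset Q^n$ of volume at least $1-\eta$ with the following property. For each family of maps that are uniformly $\mathrm{id}+O(\sigma)$, there is a constant $C$ such that*

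$$\mathbb E[\mathbb I_{\Gamma_n}(U)\,\varphi(bU)]\le C\,\mathbb E\,\varphi(U)$$

*for all $n$, all members $b$ of the family, and all measurable $\varphi\ge0$.*

*Proof.* Let $\mathcal H$ be an $L^2$-Sobolev space on $Q$ of integer order greater than $p/2$. Point evaluations are uniformly bounded in its dual. By independence, the functional $\nu_n(f)=\sqrt n\,\mu_f(U)$ has $\sup_n\mathbb E\|\nu_n\|_{\mathcal H^*}^2<\infty$. Take $\Gamma_n=\{\|\nu_n\|_{\mathcal H^*}\le C_\eta\}$, with $C_\eta$ given by Markov's inequality.

The Jacobian determinant $J$ of $b$ satisfies $J=1+O(\sigma)$ and $\int J=1$. Hence $\int\log J=O(\sigma^2)$ and $\|\log J\|_{\mathcal H}=O(\sigma)$. On $\Gamma_n$,

$$\sum_i\log J(U_i)=n\int\log J+\sqrt n\,\nu_n(\log J)\ge-\log C$$

for a constant $C$. Thus $\mathbb I_{\Gamma_n}(U)\le C\prod_iJ(U_i)$, and a change of variables finishes the proof. $\square$

**Proof of Theorem 1(a).** Take rules with $\Delta=o(\sigma^{j-1})$, and pass to a subsequence along which their utilities converge to the upper limit. Put $k_a=h_a\circ g_{a0}$ and $k=k_0$.

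*The limiting test.* Along a further subsequence, $(k(U),\xi_n(U))$ converges in law to a pair $(k_\infty,\xi)$. Let $\psi(\xi)=\mathbb E[k_\infty\mid\xi]$. The likelihood ratios in (3) and their limit all have mean one, so they are uniformly integrable. For every $u\in\mathcal E$ and $b=\mathrm{id}+\sigma u+O(\sigma^2)$, it follows that

$$\mathbb E\,k(bU)\to\mathbb E\big[k_\infty e^{\langle u,\xi\rangle-\|u\|^2/2}\big]=\mathbb E\,\psi(\xi+u).\tag{4}$$

The probability $\mathbb P(D=1\mid A=a,Y=y)$ is within $\Delta$ of $\mathbb E\,k(R_{0y}U)$. The utility therefore converges to $\sum_yc_y\mathbb E\,\psi(\xi+w_y)$. It remains to show that $\psi$ is $H_j$-periodic.

*Periodicity.* Set $\varphi_{ay}=|k_a\circ R_{ay}-k_0\circ R_{0y}|$, so that $\mathbb E\,\varphi_{ay}(U)\le\Delta$. Inserting $k_a(S_{ay}z)$ gives

$$|k(S_{ay}z)-k(z)|\le\varphi_{a0}(S_{ay}z)+\varphi_{ay}(R_{0y}^{-1}z).\tag{5}$$

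Fix $v\in H_j$ and $u\in\mathcal E$. Take the chain of Lemma 1, with $b_0=\mathrm{id}$, and put $Z^{(i)}=b_i\exp(\sigma u)U$. Of any two consecutive points, one is the image of the other under some $S_{ay}$. By (5) and Lemma 3,

$$\mathbb E\big[\mathbb I_{\Gamma_n}(U)\,|k(Z^{(i)})-k(Z^{(i-1)})|\big]\le2C\Delta$$

uniformly in $i$. Summing gives $\mathbb E|k(Z^{(N)})-k(Z^{(0)})|\le\eta+2CN\Delta$.

Here $N\Delta\to0$ and $\eta$ is arbitrary. By (4), $\mathbb E\,\psi(\xi+u+v)=\mathbb E\,\psi(\xi+u)$ for every $u\in\mathcal E$. The Gaussian location family is complete, so $\psi(\cdot+v)=\psi$ almost everywhere. $\square$

**Proof of Lemma 2.** The derivation $\delta_v$ is the sum of a derivation that preserves degree and a derivation $\partial_v$ that lowers degree by one. Since $v$ is tangent to the boundary, integration by parts gives

$$\partial_v\mu_f=\int v\cdot\nabla f=-\int f\operatorname{div}v.$$

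For $s=1,\dots,j$, we construct $F_s$ of degree at most $s$ such that

$$\delta_vF_s-\langle v,e\rangle\in\mathfrak m^s\qquad\text{for all }v\in L_{j+1-s}.\tag{6}$$

For $s=1$, take $F_1=\mu_{-\operatorname{div}e}$.

Suppose (6) holds for some $s<j$. Let $u_1,\dots,u_d$ be an orthonormal basis of $L_{j-s}$, and put $x_i=\mu_{-\operatorname{div}u_i}$. Every polynomial can be written in the variables $x=(x_i)$ and further variables $x_\perp$, the latter of the form $\mu_f$ with $f$ orthogonal to all the $\operatorname{div}u_i$. In these variables, $\partial_{u_i}=\partial/\partial x_i$.

Let $\omega_i$ be the homogeneous part of degree $s$ of $\delta_{u_i}F_s$. By (6),

$$\delta_{u_i}F_s\in\langle u_i,e\rangle+\omega_i+\mathfrak m^{s+1}.$$

The bracket $[u_i,u_l]$ lies in $B_{j+1-s}$, which is contained in both $L_{j+1-s}$ and $B_j$. Since $e\perp B_j$, (6) gives $\delta_{[u_i,u_l]}F_s\in\mathfrak m^s$. Apply the second identity in (2) to $F_s$ and compare the terms of degree $s-1$. We obtain

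$$\partial\omega_l/\partial x_i=\partial\omega_i/\partial x_l.$$

By the Poincaré lemma, the polynomial

$$G=\int_0^1\sum_ix_i\,\omega_i(tx,x_\perp)\,dt$$

satisfies $\partial G/\partial x_i=\omega_i$. It is homogeneous of degree $s+1$, so $\delta_{u_i}G\in\omega_i+\mathfrak m^{s+1}$. Hence $F_{s+1}=F_s-G$ satisfies (6) with $s+1$ in place of $s$. Take $F^e=F_j$. $\square$

**Proof of Theorem 2.** If $b=\mathrm{id}+O(\sigma)$, then $\mu_f(bU)$ is an average of $n$ bounded independent variables with mean $O(\sigma)$. Its $L^q$ norm is therefore $O(\sigma)$ for each finite $q$. By Hölder's inequality, every fixed $P\in\mathfrak m^s$ satisfies

$$\mathbb E|P(bU)|=O(\sigma^s),\tag{7}$$

uniformly over such families of maps.

Let $\Pi$ be the orthogonal projection of $\mathcal E$ onto $\mathcal E\cap B_j^\perp$. Since $\psi$ is continuous and $H_j$-periodic, we have $\psi\circ\Pi=\psi$ and $\psi(\cdot+\Pi v_{ay})=\psi$ everywhere. For $v=v_{ay}$, (2) gives

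$$T(S_{ay}z)-T(z)-\Pi v=\sum_e\Big(\frac1\sigma\int_0^\sigma\big(\delta_vF^e-\langle v,e\rangle\big)(\exp(tv)z)\,dt\Big)e.$$

At $z=R_{0y}U$, the right side has expected norm $O(\sigma^j)$, by Lemma 2 and (7). At this $z$, the acceptance probabilities under attributes $a$ and $0$ are $\psi(T(S_{ay}z))$ and $\psi(T(z))=\psi(T(z)+\Pi v)$. Since $\psi$ is Lipschitz, they differ by $O(\sigma^j)$ in expectation. The triangle inequality gives $\Delta=O(\sigma^j)$.

Finally, (7) with $s=2$ gives $T(R_{0y}U)=\Pi\xi_n(R_{0y}U)+O_{\mathbb P}(\sigma)\rightsquigarrow\Pi(\xi+w_y)$. This yields the stated limit of the utility. $\square$

**Proof of Theorem 3.** The upper bound is Theorem 1(a). For the lower bound, fix a Lipschitz $H_1$-periodic $\psi$, and write $v=v_{11}$ and $S=S_{11}$. If $v=0$, the rule $\psi(\xi_n(g_{a0}^{-1}x))$ suffices.

Otherwise, let $l$ be the first index with $v^l\not\equiv0$, and put $f(z)=\int_0^{z^l}v^l(z^1,\dots,z^{l-1},t)\,dt$ for $z\in Q$. Then $v\cdot\nabla f=(v^l)^2$. For $z\in Q^n$, the function

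$$m_z(t)=\sqrt n\,\mu_f(\exp(-t\sigma v)z)$$

is therefore nonincreasing in $t$. Let $\mathcal G$ be the set of $z$ for which it has exactly one zero, denoted $t(z)$. Since $m_{Sz}(t)=m_z(t-1)$, we have $S\mathcal G=\mathcal G$ and $t(Sz)=t(z)+1$. On $\mathcal G$, define

$$T^*(z)=\xi_n\big(\exp(-t(z)\sigma v)z\big)+t(z)v.$$

Then $T^*(Sz)=T^*(z)+v$. Let $k=\psi\circ T^*$ on $\mathcal G$, and $k=0$ elsewhere. We have $k\circ S=k$ everywhere, so the rule $h_a=k\circ g_{a0}^{-1}$ is exactly fair.

Now let $z=R_{0y}U$. By the law of large numbers,

$$m_z'(t)\to-\int(v^l)^2<0,\qquad \tfrac d{dt}\xi_n(\exp(-t\sigma v)z)\to-v,$$

in probability and uniformly for bounded $t$. Also $m_z(0)=O_{\mathbb P}(1)$. Hence $\mathbb P(z\in\mathcal G)\to1$, $t(z)=O_{\mathbb P}(1)$, and $T^*(z)=\xi_n(z)+o_{\mathbb P}(1)$. The utility converges to $\sum_yc_y\mathbb E\,\psi(\xi+w_y)$. Take the supremum over $\psi$. $\square$

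**Proof of Theorem 4.** For an $H_j$-periodic $\psi$, the total variation bound for Gaussian shifts gives $|\mathbb E\,\psi(\xi+w_y)-\mathbb E\,\psi(\xi)|\le\operatorname{dist}(w_y,B_j)$. Therefore

$$\gamma_{\rm lot}\le\gamma_j\le\gamma_{\rm lot}+\sum_y|c_y|\operatorname{dist}(w_y,B_j),$$

which proves the first assertion.

*(a)* It suffices to use two of the interaction fields, $u$ and $v$. For $e\in\mathcal T$ and $\eta>0$, the condition $\operatorname{dist}(e,B_\infty(u,v))<\eta$ is open in $(u,v)$. By separability and Baire's theorem, we need only show that it is dense. If $e$ is a finite linear combination of fields, we may treat these fields by successive perturbations, because openness preserves the earlier approximations.

*Localization.* Cutting $e$ off near $z^1=0$ and $z^1=1$ changes it arbitrarily little in norm, since $e^1$ vanishes there. By polynomial approximation, we may assume that $u^1$ and $v^1$ have no common zero in $(0,1)$. After a partition of unity in $z^1$, and possibly exchanging $u$ and $v$, we may assume that $e$ is supported over the interior of a compact interval $I$ on which $u^1\ne0$.

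Choose a smooth function $\tau(z^1)$ with $u\cdot\nabla\tau=1$ over $I$. For $\alpha\in\mathcal T$ supported over $I$, put $\rho(\alpha)=(\alpha\cdot\nabla\tau)\alpha$. Let $\chi(z^1)$ be supported in $I$ and equal to one on the support of $e$. With $\alpha_0=\chi u$ and $\alpha_1=e-\frac12(e\cdot\nabla\tau)u$, direct expansion gives

$$e=\rho(\alpha_0+\alpha_1)-\rho(\alpha_0)-\rho(\alpha_1).$$

It therefore suffices to approximate a field $\rho(\alpha)$.

*Oscillation.* We use fast oscillations, in the spirit of Sussmann and Liu (1991). Fix any $N$, and set $\tilde v=v+\omega^{-N}\alpha\cos(\omega\tau)$. Then $\tilde v\to v$ in $C^{N-1}$ as $\omega\to\infty$.

Let $\mathcal O$ denote the families of the form $\sum_{|l|\le2}\beta_l\exp(\mathrm il\omega\tau)$, where each field $\beta_l$ is $O(\omega^{-1})$ in every $C^q$ norm and is supported over $I$ when $l\ne0$. The operator $\mathcal K=\omega^{-1}[u,\cdot]$ replaces a coefficient $\beta_l$ by $\mathrm il\beta_l+\omega^{-1}[u,\beta_l]$. For a multiple $N'>N$ of four, it follows that

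$$P:=\omega^N\mathcal K^{N'}\tilde v\in\alpha\cos(\omega\tau)+\mathcal O,\qquad P':=-\mathcal KP\in\alpha\sin(\omega\tau)+\mathcal O.$$

Both involve only $|l|\le1$. Since $[\alpha\cos(\omega\tau),\alpha\sin(\omega\tau)]=\omega\rho(\alpha)$, we get $\omega^{-1}[P,P']\in\rho(\alpha)+\mathcal O$.

Now apply $(1+\mathcal K^2)(1+\mathcal K^2/4)$. The coefficient at $l=0$ remains $\rho(\alpha)+O(\omega^{-1})$, and the others become $O(\omega^{-2})$. The result lies in $B_\infty(u,\tilde v)$ and converges to $\rho(\alpha)$ in $C^1$, hence in norm. Since $N$ was arbitrary, this proves (a).

*(b)* Here $\|v\|^2=\int(v')^2$, so point evaluations are continuous. All brackets vanish at a common zero of the fields, and a finite-dimensional space is not dense. The two conditions are therefore necessary.

Assume that they hold, and write $L=L_\infty$ and $B=B_\infty=[L,L]$. Let $\mathcal A$ be the algebra of analytic functions $f$ on $[0,1]$ with $fB\subset B$. It is closed under $f\mapsto vf'$ for $v\in L$, because $(vf')u=[v,fu]-f[v,u]$.

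We use a known identity for vector fields on a line (see Razmyslov, 1994). If $W$ is the Wronskian of $u_1,u_2,u_3$, then

$$\sum_\pi\operatorname{sgn}(\pi)\,[u_{\pi(1)},[u_{\pi(2)},[u_{\pi(3)},u]]]=-2Wu,$$

where $\pi$ runs over the permutations of $\{1,2,3\}$. Both sides are multilinear differential operators with constant coefficients, so it suffices to check $u_i=e^{t_ix}$ and $u=e^{tx}$. The alternation of $(t-t_3)(t+t_3-t_2)(t+t_2+t_3-t_1)$ is a cubic divisible by $\prod_{i<l}(t_l-t_i)$. Setting $t=0$ shows that the quotient is $-2$.

Choose linearly independent $u_1,u_2,u_3\in L$. By analyticity $W\not\equiv0$, while $W(0)=0$. Thus $\mathcal A$ contains the nonconstant function $W$, and $B\ne\{0\}$.

*Separation.* Write $x\sim x'$ if all functions in $\mathcal A$ agree at $x$ and $x'$. The classes are finite, since the level sets of $W$ are finite. The flow of any $v\in L$ preserves $\sim$, because $t\mapsto f(\exp(tv)x)$ is analytic and its derivatives at zero are the values at $x$ of members of $\mathcal A$.

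These flows generate a group of increasing maps that fix the endpoints. The group is transitive on $(0,1)$, since the absence of common zeros makes every orbit there open. An increasing permutation of a finite class is the identity, so distinct interior points are not equivalent. An interior point is not equivalent to an endpoint either, since its whole orbit would then lie in one class.

*Approximation.* Fix $x\in(0,1)$ and $v\in L$ with $v(x)\ne0$. By analyticity, repeatedly applying $v\,d/dx$ to $W$ gives some $f_1\in\mathcal A$ with $f_1'(x)\ne0$. Likewise, repeatedly applying $[v,\cdot]$ to a nonzero member of $B$ gives some $u\in B$ with $u(x)\ne0$.

By compactness, extend $f_1$ to a finite vector $\mathbf f$ of members of $\mathcal A$ that separates $x$ from every other point of $[0,1]$. Every smooth $\varphi$ supported close enough to $x$ is then a smooth function of $\mathbf f$. Approximating that function by polynomials in $C^1$ shows that $\varphi u$ lies in the closure of $B$. By a partition of unity, this closure contains $C_c^\infty(0,1)$, which is dense in $\mathcal T$. $\square$

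**Proof of Proposition 1.** The proof of Theorem 1(a) used only the expansions $S_{ay}=\mathrm{id}+\sigma v_{ay}+O(\sigma^2)$ and $R_{0y}=\mathrm{id}+\sigma w_y+O(\sigma^2)$, so it applies unchanged.

*Attainment.* There are polynomials $v_{ay}(\sigma)$ with coefficients in $\mathcal T$ such that $v_{ay}(0)=v_{ay}$ and $S_{ay}=\exp(\sigma v_{ay}(\sigma))+O(\sigma^{j+1})$. Indeed, a leading discrepancy $\sigma^sr$ has $r\in\mathcal T$, and it is removed by adding $\sigma^{s-1}r$ to the field.

By maximality of the dimensions, brackets that form a basis of $B_i$ at $\sigma=0$ remain a basis of the corresponding space $B_i(\sigma)$ for small $\sigma$, for each $i\le j$. Together with the $v_{ay}(\sigma)$, they form a basis of $L_i(\sigma)$. For each $e\perp B_j$ there is thus a unique $e(\sigma)\in e+L_j(\sigma)$ with

$$e(\sigma)\perp B_j(\sigma),\qquad\langle v_{ay}(\sigma),e(\sigma)\rangle=\langle v_{ay},e\rangle.$$

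It is continuous in $\sigma$, and $e(0)=e$.

Run the recursion of Lemma 2 for these fields, using Gram–Schmidt bases. The resulting polynomials involve a fixed finite set of symbols $\mu_f$, and their coefficients are continuous in $\sigma$. The proof of Theorem 2 therefore applies uniformly to $T=\sqrt n\sum_eF^{e(\sigma)}e$. Replacing the flows by the maps $S_{ay}$ changes $T$ by $O(\sigma^{-1}\sigma^{j+1})=O(\sigma^j)$. This gives Theorem 1(b).

*Genericity.* For each $i\le j$, fix brackets that form a basis of $B_i$ for some choice of fields attaining the maximal dimension. Their Gram determinant is a nonzero continuous polynomial in the fields, so it is nonzero on an open dense set. Take fields in the intersection of these sets.

Independence of the chosen brackets is witnessed by their values at finitely many points. Over a $z^1$-interval that avoids these points, use cutoffs to make the fields nonzero with disjoint supports on a subinterval. All brackets vanish over that subinterval, so the modified fields are independent modulo $B_j$. The Gram determinant of the fields together with the chosen basis of $B_j$ is thus also a nonzero polynomial. This proves density. Openness follows because bases of maximal size persist under small perturbations. $\square$
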